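\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\BSS}{\mathcal{BSS}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\title{The Sharp Time Span for Feasible Inference in\\ Brownian Semistationary Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly when the realised power variation of a Brownian semistationary process, normalised by the empirical scale factor, obeys the same central limit theorem as with the true scale factor. At mesh $1/n$ and smoothness $\alpha$, Murray, Passeggeri, Veraart and Pakkanen obtained this limit from more than $n^{5+4\alpha}$ observations, assuming independent volatility, fourth moments and exponential decay. Our necessary and sufficient condition requires none of these assumptions. For short-memory volatility it says that the number of observations must grow faster than $n^2$. We find the limit distribution at and below the threshold, and construct confidence intervals that are valid for every diverging time span, also under long memory or heavy tails. A local minimax bound with the exact constant shows that no other estimator can lower the threshold, even if the kernel is known.
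\end{abstract}

\section{Introduction}
This article concerns inference for the volatility $\sigma$ of a \textit{Brownian semistationary} ($\BSS$) process
$$Y_t=\int_{-\infty}^t g(t-s)\sigma_s\dd W_s,$$
where $W$ is a Brownian motion on the real line and the deterministic kernel $g$ behaves like $x^\alpha$ near zero. The model is due to Barndorff-Nielsen and Schmiegel \cite{BS}. For the values of $\alpha$ considered here it is not a semimartingale, and $\alpha=-1/6$ is the value used in turbulence.

The integrated power volatility $\int_0^t\sigma_s^p\dd s$ is estimated by the \textit{realised power variation} at a small mesh $\Delta_n$, after the increments have been divided by a scale factor. The resulting error is mixed normal and of order $\Delta_n^{1/2}$ \cite{BCP,CHPP}. This central limit theorem is called \textit{infeasible}, because the scale factor depends on the unknown kernel. Ratios of power variations over a fixed interval avoid the scale factor \cite{BPS,PV}, but they only measure volatility relative to that interval.

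Murray, Passeggeri, Veraart and Pakkanen \cite{MPVP} estimate the scale factor by the root mean square of $N_n$ increments. Their \textit{feasible} central limit theorem \cite[Theorem 2.4]{MPVP} states that the limit is unaffected when $N_n$ is large enough, and to our knowledge it is the best result available for this problem. It rests on \cite[Proposition 2.3]{MPVP}, which assumes that $\sigma$ is independent of $W$ and has four moments, and that both $g$ and the autocovariance of $\sigma^2$ decay exponentially. For $\Delta_n=1/n$, the required $N_n$ exceeds $n^{5+4\alpha}$, which is $n^{13/3}$ in the turbulence case.

We replace this theorem by an equivalence. Let $T_n=N_n\Delta_n\to\infty$ be the time span. Assuming only stationarity and the hypotheses of the infeasible theorem, we show that the feasible theorem holds \textit{if and only if}
$$\frac1{T_n}\int_0^{T_n}\sigma_s^2\dd s-\E[\sigma_0^2]=o_\Pp(\Delta_n^{1/2}).$$
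The volatility may depend on $W$. Under the assumptions of \cite{MPVP} it is therefore enough that $N_n/n^2\to\infty$, whatever the value of $\alpha$. When the condition fails, an extra term enters the limit. We prove that its random factor is independent of the usual error, even under leverage, and we give confidence intervals that account for both. Finally, we prove for every admissible kernel with $\alpha<0$ that the threshold $n^2$ applies to all estimators.

Joint infill and long-span limits are familiar for semimartingales, usually under mixing conditions and restrictions on the relative growth of span and frequency; see \cite{TT,CTV}. Several of our tools come from earlier work. The measures $\pi_n$ in the proofs are those of \cite{BS,BCP}. Deriving asymptotic independence from approximate shift invariance is an idea of Eagleson \cite{Eag}, developed by Zweim\"uller \cite{Zw}; we apply it to a variable that itself changes with $n$. Estimating an unknown rate from subsamples of different sizes is due to Bertail, Politis and Romano \cite{BPR}.

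Section 2 sets out the model, recalls the infeasible theory and states the results. Section 3 gives examples and Section 4 concludes. All proofs of the results of Section 2 are in Section 5.

\section{Model and theoretical results}
\subsection{Brownian semistationary processes}
We work on a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\in\R},\Pp)$ satisfying the usual conditions. For $s<t$, the Brownian increment $W_t-W_s$ is $\mathcal F_t$-measurable and independent of $\mathcal F_s$. The volatility is positive, c\`adl\`ag and adapted. We fix a power $p$ and assume the following.
\begin{itemize}
\item[(S)] The law of $(\sigma_{u+s},W_{u+s}-W_u)_{s\in\R}$ does not depend on $u$, and $\mu:=\E[\sigma_0^2]<\infty$.
\item[(H)] For some $\gamma\in(0,1)$ with $\gamma(p\wedge1)>1/2$ and all $q>0$, we have $\E|\sigma_t-\sigma_s|^q\le C_q|t-s|^{\gamma q}$.
\end{itemize}
Condition (S) holds for every square-integrable stationary $\sigma$ independent of $W$, but it also permits leverage. Condition (H) is the H\"older hypothesis of the infeasible theorem in \cite{CHPP}, on which \cite{MPVP} also relies.

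\subsection{Kernel functions}
We use differences of order $k\in\{1,2\}$. The smoothness parameter satisfies $\alpha\in(-\frac12,0)$ if $k=1$, and $\alpha\in(-\frac12,0)\cup(0,\frac12)$ if $k=2$. The setting of \cite{MPVP} is $k=1$.

The kernel $g\in L^2(\R)$ is non-negative, vanishes on $(-\infty,0]$ and is $C^k$ on $(0,\infty)$. Let $X_t=\int_{-\infty}^tg(t-s)\dd W_s$ be the Gaussian core and $R(t)=\E[(X_t-X_0)^2]$ its variogram. We impose the conditions of \cite{CHPP}, in which $L_1,\dots,L_4$ are continuous and slowly varying at zero.
\begin{itemize}
\item[(K1)] $g(x)=x^\alpha L_1(x)$ and $g^{(k)}(x)=x^{\alpha-k}L_2(x)$. Moreover $g^{(k)}\in L^2(\epsilon,\infty)$ for all $\epsilon>0$, and $|g^{(k)}|$ is eventually non-increasing.
\item[(K2)] $R(x)=x^{2\alpha+1}L_3(x)$ and $R^{(2k)}(x)=x^{2\alpha-2k+1}L_4(x)$, and for some $b_0\in(0,1)$,
$$\limsup_{x\downarrow0}\sup_{y\in[x,x^{b_0}]}|L_4(y)/L_3(x)|<\infty.$$
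\end{itemize}
Their remaining condition, $\int_1^\infty g^{(k)}(s)^2\sigma_{t-s}^2\dd s<\infty$ a.s., follows from (S) by taking expectations. Conditions (S), (H), (K1) and (K2) are in force throughout.

\subsection{Infeasible limit theorems}
Let $\Delta_n\to0$, and define
$$\Delta_i^nY=\sum_{j=0}^k(-1)^j\binom kjY_{(i-j)\Delta_n},\qquad V(Y,p;\Delta_n)(t)=\sum_{i=1}^{\lfloor t/\Delta_n\rfloor}|\Delta_i^nY|^p,\qquad \tau_n^2=\E[(\Delta_1^nX)^2].$$
The scale factor of $Y$ is $\tau_n^Y=\E[(\Delta_1^nY)^2]^{1/2}=\sqrt\mu\,\tau_n$. Write $m_p$ for the $p$th absolute moment of $N(0,1)$ and $\Phi$ for its distribution function. A constant can be moved from $g$ to $\sigma$ without changing $Y$. As in \cite{MPVP}, the target and its infeasible estimator are therefore
$$\theta(t)=m_p\mu^{-p/2}\int_0^t\sigma_s^p\dd s,\qquad \theta_n^\circ(t)=\Delta_n(\tau_n^Y)^{-p}V(Y,p;\Delta_n)(t).$$

\begin{theorem}[{\cite[Theorems 3.1 and 3.2]{CHPP}}]\label{thm:inf}
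For every $q>0$, $\Delta_n\tau_n^{-q}V(Y,q;\Delta_n)(t)\to m_q\int_0^t\sigma_s^q\dd s$ uniformly on compacts in probability. Furthermore, in $\mathbb D([0,t])$ for every $t>0$,
$$Z_n:=\Delta_n^{-1/2}(\theta_n^\circ-\theta)\xrightarrow{st}Z:=\Lambda_p\mu^{-p/2}\int_0^\cdot\sigma_s^p\dd B_s,$$
where $\xrightarrow{st}$ denotes stable convergence and $B$ is a Brownian motion independent of $\mathcal F$.
\end{theorem}

For $k=2$ the sum in \cite{CHPP} starts at $i=2$, which changes $\theta_n^\circ$ by only $O_\Pp(\Delta_n)$. The constant is $\Lambda_p^2=\sum_{j\in\mathbb Z}\Cov(|\xi_0|^p,|\xi_j|^p)>0$, where the $\xi_j$ are the standardised $k$th differences of fractional Brownian motion with Hurst parameter $\alpha+1/2$. We denote the $\mathcal F$-conditional variance of $Z(t)$ by
$$Q(t)=\Lambda_p^2\mu^{-p}\int_0^t\sigma_s^{2p}\dd s.$$

\subsection{Estimation of the scale factor}
Suppose that $N_n$ differences are observed, over the span $T_n=N_n\Delta_n$. The estimators of \cite{MPVP} are
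$$\hat\tau_n^2=\frac1{N_n}\sum_{i=1}^{N_n}(\Delta_i^nY)^2,\qquad \hat\theta_n(t)=\Delta_n\hat\tau_n^{-p}V(Y,p;\Delta_n)(t).$$
We put
$$\rho_n=\Big(\frac{\hat\tau_n}{\tau_n^Y}\Big)^2,\qquad A(T)=\frac1{\mu T}\int_0^T\sigma_s^2\dd s-1.$$
For a fixed span $T$, Theorem \ref{thm:inf} gives $\rho_n\to1+A(T)$, so the estimator is in general inconsistent. From now on we assume that $T_n\to\infty$, \textit{at an arbitrary rate}. The event $\{\hat\tau_n=0\}$ has vanishing probability and will be ignored.

\begin{proposition}\label{prop:scale}
\begin{enumerate}[(a)]
\item We have $\rho_n-1=A(T_n)+o_\Pp(\Delta_n^{1/2})$.
\item Suppose that $\E[\sigma_0^4]<\infty$ and $\Cov(\sigma_0^2,\sigma_h^2)\le\psi(h)$ for $h\ge0$, where $\psi\ge0$ is non-increasing. Then, even without (H), there is a constant $C$ such that for all large $n$,
$$\E[(\rho_n-1)^2]\le C\Big(\frac1{N_n}+\frac1{T_n}\int_0^{T_n}\psi(h)\dd h\Big).$$
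\end{enumerate}
\end{proposition}

Thus, to the accuracy that matters, the error in the scale factor is that of an ergodic average of $\sigma^2$. Neither the kernel nor the dependence between $\sigma$ and $W$ affects it.

\subsection{Feasible central limit theorem}
The following is our main result. For $k=1$, statement (i) is the conclusion of \cite[Theorem 2.4]{MPVP}.

\begin{theorem}\label{thm:main}
The following statements are equivalent.
\begin{enumerate}[(i)]
\item $\Delta_n^{-1/2}(\hat\theta_n(t)-\theta(t))\xrightarrow{st}Z(t)$ for every $t\ge0$.
\item $\Delta_n^{-1/2}(\hat\theta_n-\theta)\xrightarrow{st}Z$ in $\mathbb D([0,t])$ for every $t>0$.
\item $\Delta_n^{-1/2}A(T_n)\to0$ in probability.
\end{enumerate}
In particular, they hold if the assumptions of Proposition \ref{prop:scale}(b) are met with an integrable $\psi$ and
\begin{equation}\label{eq:threshold}
N_n\Delta_n^2\to\infty.
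\end{equation}
\end{theorem}

The sufficiency of \eqref{eq:threshold} uses (H) only through Theorem \ref{thm:inf}. It therefore holds under any regularity condition on $\sigma$ that yields the infeasible limit.

To describe shorter spans, we need the ergodic average to have a limit law.
\begin{itemize}
\item[(L)] The process $\sigma$ is ergodic, and $a(T)A(T)\xrightarrow{d}\zeta$ as $T\to\infty$, where $a(T)\to\infty$ and $a(T)/T\to0$.
\end{itemize}
This is a condition on the law of $\sigma$ alone, and $\zeta$ need not be Gaussian.

\begin{theorem}\label{thm:regimes}
Assume (L), let $r_n=\Delta_n^{1/2}+1/a(T_n)$, and suppose that $\Delta_n^{1/2}/r_n\to w\in[0,1]$. Then, in $\mathbb D([0,t])$ for every $t>0$,
$$r_n^{-1}(\hat\theta_n-\theta)\xrightarrow{st}wZ-(1-w)\frac p2\,\zeta\,\theta,$$
where $\zeta$, $B$ and $\mathcal F$ are mutually independent.
\end{theorem}

If $\zeta$ is not identically zero, then Theorem \ref{thm:main}(iii) is equivalent to $\Delta_na(T_n)^2\to\infty$. For the usual rate $a(T)=\sqrt T$, condition \eqref{eq:threshold} is thus necessary as well as sufficient.

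\subsection{Feasible confidence intervals}
In practice neither $w$, nor $a(T)$, nor the law of $\zeta$ is known. The next construction does not use them. It is valid under the following strengthening of (L).
\begin{itemize}
\item[(L$'$)] Condition (L) holds with $a(T)=T^\beta$ for some $\beta\in(0,1)$, and $\zeta$ has a continuous, strictly increasing distribution function. As $b\to\infty$ and $u/b\to\infty$, the variable $b^\beta A(b)$ and its analogue on $[u,u+b]$ converge jointly to two independent copies of $\zeta$.
\end{itemize}

Fix $t>0$ and let $\hat\Lambda_p>0$ be consistent for $\Lambda_p$. Since $\Lambda_p$ is continuous in $\alpha$ (cf.\ \cite[Lemma 4.8]{BPS}), one may insert the change-of-frequency estimator of \cite[Proposition 4.1]{CHPP}. The infill part of the relative error has estimated standard deviation
$$\hat s_n=\hat\Lambda_p\frac{\sqrt{V(Y,2p;\Delta_n)(t)/m_{2p}}}{V(Y,p;\Delta_n)(t)}.$$
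For $l=1,2$, split the sample into $K_l=\lfloor N_n/n_l\rfloor$ consecutive blocks of $n_l=\lceil T_n^{l/3}/\Delta_n\rceil$ differences. Let $\hat\tau_{l,j}^2$ be the mean square of the differences in block $j$, and define
$$D_{l,j}=\frac{\hat\tau_{l,j}^2}{\hat\tau_n^2}-1,\qquad d_l=\operatorname*{median}_{j\le K_l}|D_{l,j}|,\qquad \hat\kappa=1\wedge\frac{d_2}{d_1},$$
with $\hat\kappa=1$ if $d_1=0$. The spans $T_n^{1/3},T_n^{2/3},T_n$ are in geometric progression, so $\hat\kappa$ extrapolates from the longer blocks to the whole sample. Finally, let
$$\hat G_n(x)=\frac1{K_2}\sum_{j=1}^{K_2}\Phi\Big(\frac{x+\frac p2\hat\kappa D_{2,j}}{\hat s_n}\Big).$$

\begin{theorem}\label{thm:ci}
Assume (L$'$). For all sequences $\Delta_n\to0$ and $T_n\to\infty$, the variable $\hat G_n(\log(\hat\theta_n(t)/\theta(t)))$ converges in law to the uniform distribution on $[0,1]$. Hence, for $\varepsilon\in(0,1)$, the interval
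$$\Big[\hat\theta_n(t)\exp\big(-\hat G_n^{-1}(1-\varepsilon/2)\big),\ \hat\theta_n(t)\exp\big(-\hat G_n^{-1}(\varepsilon/2)\big)\Big]$$
contains $\theta(t)$ with probability tending to $1-\varepsilon$. Its length is $O_\Pp(\Delta_n^{1/2}+T_n^{-\beta})$.
\end{theorem}

\subsection{Optimality of the time span}
We now ask whether a different estimator could work with a shorter span. Let $k=1$, and let $g$ be any kernel satisfying (K1) and (K2). Take a probability density $f$ on $[1,2]$ that is bounded away from zero, with mean $\mu_0$ and variance $v_0^2$, and put
$$f_\lambda(y)=f(y)\big(1+\lambda(y-\mu_0)\big),\qquad|\lambda|\le1/2.$$
Under $\Pp_\lambda$, let $(\xi_j)_{j\in\mathbb Z}$ be i.i.d.\ with density $f_\lambda$, let $U$ be uniform on $[0,1]$, and let $(\xi_j)$, $U$ and $W$ be independent. Define
\begin{equation}\label{eq:family}
\sigma_s^2=\sum_{j\in\mathbb Z}\xi_j\,(1-|s-U-j|)_+.
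\end{equation}
This volatility is stationary, bounded, Lipschitz and independent of $W$, and the autocovariance of $\sigma^2$ vanishes beyond lag $2$. It satisfies our assumptions and all those placed on the volatility in \cite{MPVP}. Under $\Pp_\lambda$, the target $\theta(t)$ is formed with $\mu_\lambda=\mu_0+\lambda v_0^2$.

\begin{theorem}\label{thm:lower}
Let $s_0=pv_0/(2\mu_0)$, and let $\tilde\theta_n(t)$ be arbitrary estimators based on $Y_0,Y_{\Delta_n},\dots,Y_{T_n}$, which may use $g$ and $f$.
\begin{enumerate}[(a)]
\item For all $t,x>0$,
$$\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{|\lambda|\le M/\sqrt{T_n}}\Pp_\lambda\Big(\sqrt{T_n}\,\Big|\frac{\tilde\theta_n(t)}{\theta(t)}-1\Big|>x\Big)\ge2\Phi(-x/s_0).$$
\item If $N_n\Delta_n^2\to0$, then $\hat\theta_n(t)$ attains equality in (a).
\item Suppose that, for every $t>0$ and every sequence $\lambda_n=O(T_n^{-1/2})$, the $\Pp_{\lambda_n}$-law of $\Delta_n^{-1/2}(\tilde\theta_n(t)/\theta(t)-1)$ converges to the $\Pp_0$-law of $Z(t)/\theta(t)$. Then \eqref{eq:threshold} holds.
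\end{enumerate}
\end{theorem}

The difficulty in the proof is that every observation depends on the infinite past of $\sigma$, and this past determines $\lambda$ exactly. We show that the information it passes on to the sample is $o(T_n)$, however fine the mesh.

\section{Examples}
In each example below, (L$'$) holds. For $\Delta_n=1/n$, the feasible central limit theorem is therefore valid if and only if $N_n/n^{1+1/(2\beta)}\to\infty$.

\subsection{Log-normal volatility with leverage}
Let $\tilde W$ be a Brownian motion having a constant correlation in $[-1,1]$ with $W$. For $d>1/2$, put
$$\sigma_t=e^{v_t},\qquad v_t=\int_{-\infty}^t\frac{t-s}{(1+t-s)^{1+d}}\dd\tilde W_s,\qquad c(h)=\Cov(v_0,v_h).$$
Then (S) holds and $\sigma$ is ergodic. Since $\E[(v_h-v_0)^2]\le C(h^2\wedge1)$, condition (H) holds for every $p>1/2$. The autocovariance of $\sigma^2/\mu$ is $e^{4c}-1$.

If $d>1$, then $c$ is integrable. Cutting off the kernel of $v$ at $m$, and renormalising $e^{2v}$ to have mean one, gives an $m$-dependent process. Its difference from $\sigma^2/\mu$ has an autocovariance that is dominated by $Cc(h)$ and tends to zero pointwise as $m\to\infty$. The central limit theorem for $m$-dependent processes now gives (L$'$), with $\beta=1/2$ and $\zeta\sim N(0,\int_\R(e^{4c(h)}-1)\dd h)$.

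If $1/2<d<1$, then $c(h)\sim Ch^{1-2d}$. The process $\sigma^2/\mu-1-2v$ has autocovariance $e^{4c}-1-4c=o(c)$, so only the average of $2v$ contributes. This average is Gaussian, and the correlation between the two windows in (L$'$) is $O((u/b)^{1-2d})$. Hence (L$'$) holds with $\beta=d-1/2$.

\subsection{Volatility without fourth moments}
Fix $\gamma$ as in (H) and $d\in(1,2)$. Let $\mathcal R$ be a stationary renewal process independent of $W$, whose gaps exceed $x\ge1$ with probability $x^{-(2\gamma+1)d}$. Put $\sigma_t=(1+\operatorname{dist}(t,\mathcal R))^\gamma$. Then $|\sigma_t-\sigma_s|\le|t-s|^\gamma$ and $\mu<\infty$, while $\E[\sigma_0^4]=\infty$ for $d\le3/2$.

The integrals of $\sigma^2-\mu$ over successive gaps are i.i.d.\ and centred, and lie in the normal domain of attraction of a $d$-stable law. The contributions of the two incomplete gaps are tight, by stationarity. The stable limit theorem for randomly indexed sums gives (L), with $\beta=1-1/d$ and $\zeta$ a $d$-stable variable. Since the gaps have a density, $\sigma$ is strongly mixing, and (L$'$) follows.

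\section{Conclusion}
The cost of estimating the scale factor of a $\BSS$ process is the cost of estimating $\E[\sigma_0^2]$ from the volatility path itself. This gives an exact criterion for the feasible central limit theorem, the limit law when the criterion fails, and confidence intervals that need no relation between mesh and span. For short-memory volatility the threshold is $N_n\Delta_n^2\to\infty$, and it cannot be lowered by changing the estimator. The regularity condition (H) is inherited from the infeasible theory, and we have not attempted to weaken it.

\section{Proofs}
We write $\Delta,N,T,\tau$ for $\Delta_n,N_n,T_n,\tau_n$ and take $n$ large. Constants $C$ do not depend on $n$.

\subsection{Proof of Proposition \ref{prop:scale}}
Define
$$h_n(x)=\sum_{j=0}^k(-1)^j\binom kjg(x-j\Delta),\qquad\phi_i(s)=\tau^{-1}h_n(i\Delta-s),\qquad\pi_n(\mathrm dx)=\tau^{-2}h_n(x)^2\dd x.$$
Then $\Delta_i^nY/\tau=\int\phi_i\sigma\dd W$, and $\pi_n$ is a probability measure on $(0,\infty)$. Let $c_n(j)=\int\phi_0\phi_j\dd s\in[-1,1]$.

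\begin{lemma}\label{lem:kernel}
We have
$$\sum_{j\in\mathbb Z}|c_n(j)|\le C,\qquad\int(x\wedge1)\,\pi_n(\mathrm dx)\le C\Delta,\qquad\pi_n((1,\infty))=o(\Delta).$$
\end{lemma}

\begin{proof}
By (K1), $g^{(k)}$ eventually has constant sign. So $g^{(k-1)}$ is eventually monotone, and its limit is zero because $g\in L^2$. Hence $g^{(k)}\in L^1(\epsilon,\infty)$ for every $\epsilon>0$.

The $k$th difference of $g$ over the points $\Delta,\dots,(k+1)\Delta$ equals $\Delta^kg^{(k)}(x)$ for some $x\in[\Delta,(k+1)\Delta]$. The uniform convergence theorem for regularly varying functions therefore gives $\Delta^k|g^{(k)}(\Delta)|\le Cg(\Delta)$. Since $-1/2<\alpha<k-1$, Karamata's theorem (for both results see \cite[Chapter 1]{BGT}) yields
$$\tau^2\ge\int_0^\Delta g^2\ge C^{-1}\Delta g(\Delta)^2,\qquad\int_0^{(k+1)\Delta}g^2\le C\Delta g(\Delta)^2,$$
$$\int_\Delta^\infty|g^{(k)}|\le C\Delta^{1-k}g(\Delta),\qquad\int_\Delta^1\int_y^\infty g^{(k)}(x)^2\dd x\dd y\le C\Delta^{2-2k}g(\Delta)^2.$$
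For $x>k\Delta$ we have
\begin{equation}\label{eq:spline}
h_n(x)=\int_{[0,\Delta]^k}g^{(k)}(x-u_1-\dots-u_k)\dd u,
\end{equation}
so that $|h_n(x)|\le\Delta^{k-1}\int_{x-k\Delta}^x|g^{(k)}|$. It follows that, for $u\in(0,\Delta]$,
$$H_n(u):=\sum_{j\ge0}|h_n(u+j\Delta)|\le2^k\sum_{j=0}^kg(u+j\Delta)+k\Delta^{k-1}\int_\Delta^\infty|g^{(k)}|.$$
Thus $\sum_j|c_n(j)|\le\tau^{-2}\int_0^\Delta H_n(u)^2\dd u\le C$.

Minkowski's inequality applied to \eqref{eq:spline} gives, for $y>0$,
\begin{equation}\label{eq:tail}
\int_{y+k\Delta}^\infty h_n^2\le\Delta^{2k}\int_y^\infty(g^{(k)})^2.
\end{equation}
Consequently
$$\int(x\wedge1)\,\pi_n(\mathrm dx)\le(k+1)\Delta+\int_\Delta^1\pi_n((y+k\Delta,\infty))\dd y\le C\Delta.$$
Also $\pi_n((1,\infty))\le C\Delta^{2k}\tau^{-2}\le C\Delta\,(\Delta^{k-1}/g(\Delta))^2$, which is $o(\Delta)$ because $\alpha<k-1$.
\end{proof}

The next lemma takes the place of conditioning on $\sigma$, which is not possible under leverage.

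\begin{lemma}\label{lem:mart}
Let $\varsigma$ be c\`adl\`ag and adapted, with $\sup_s\E[\varsigma_s^4]\le\kappa$, and put
$$M_n(\varsigma)=\frac1N\sum_{i=1}^N\Big\{\Big(\int\phi_i\varsigma\dd W\Big)^2-\int\phi_i^2\varsigma^2\dd s\Big\}.$$
Then $\E[M_n(\varsigma)^2]\le C\kappa/N$, where $C$ depends only on $g$ and $k$.
\end{lemma}

\begin{proof}
Let $K(s,r)=\sum_{i=1}^N\phi_i(s)\phi_i(r)$. By It\^o's formula,
$$M_n(\varsigma)=\frac2N\int\varsigma_sJ_s\dd W_s,\qquad J_s=\sum_{i=1}^N\phi_i(s)\int_{-\infty}^s\phi_i(r)\varsigma_r\dd W_r=\int_{-\infty}^sK(s,r)\varsigma_r\dd W_r.$$
For fixed $s$, the Burkholder--Davis--Gundy and Minkowski inequalities give $\|J_s\|_4^2\le C\kappa^{1/2}\int K(s,r)^2\dd r$. By the It\^o isometry, the Cauchy--Schwarz inequality and Lemma \ref{lem:kernel},
\[\E[M_n(\varsigma)^2]\le\frac{C\kappa}{N^2}\iint K(s,r)^2\dd r\dd s=\frac{C\kappa}{N^2}\sum_{i,j=1}^Nc_n(i-j)^2\le\frac{C\kappa}N.\qedhere\]
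\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:scale}]
By definition,
\begin{equation}\label{eq:decomp}
\mu\rho_n=M_n(\sigma)+\int S_n(x)\,\pi_n(\mathrm dx),\qquad S_n(x)=\frac1N\sum_{i=1}^N\sigma^2_{i\Delta-x}.
\end{equation}
Under the assumptions of (b), each $S_n(x)$ has mean $\mu$ and
$$\Var S_n(x)\le\frac1N\Big(\E[\sigma_0^4]+2\sum_{j=1}^N\psi(j\Delta)\Big)\le\frac{\E[\sigma_0^4]}N+\frac2T\int_0^T\psi(h)\dd h.$$
Jensen's inequality and Lemma \ref{lem:mart} now give (b).

For (a) we use two consequences of (S) and (H). Kolmogorov's continuity theorem and the Cauchy--Schwarz inequality give, respectively,
\begin{equation}\label{eq:reg}
\E\sup_{0\le s\le1}\sigma_s^2<\infty,\qquad\E|\sigma_h^2-\sigma_0^2|\le C|h|^\gamma.
\end{equation}
Let $I(x)=T^{-1}\int_0^T\sigma_{s-x}^2\dd s$. By stationarity, $\E|S_n(x)-I(x)|\le C\Delta^\gamma$, and $\E|I(x)-I(0)|\le2\mu(x\wedge1)$ once $T\ge1$. By Lemma \ref{lem:kernel}, the integral in \eqref{eq:decomp} differs from $I(0)=\mu(1+A(T))$ by $O(\Delta^\gamma)=o(\Delta^{1/2})$ in $L^1$.

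It remains to show that $M_n(\sigma)=o_\Pp(\Delta^{1/2})$. Let $\varsigma=\sigma\wedge\sqrt T$. Since $\varsigma_0^4/T\le\sigma_0^2$, dominated convergence gives $\E[\varsigma_0^4]=o(T)$. Lemma \ref{lem:mart} then gives
$$\E[M_n(\varsigma)^2]=o(T/N)=o(\Delta).$$
The event $\Omega_n=\{\sup_{[-1,T]}\sigma^2\le T\}$ satisfies $\Pp(\Omega_n^c)\le(T+2)\Pp(\sup_{[0,1]}\sigma^2>T)\to0$, by \eqref{eq:reg}. Put $y_i=\int\phi_i\varsigma\dd W$ and $e_i=\int_{-\infty}^{-1}\phi_i(\sigma-\varsigma)\dd W$. By the local property of the stochastic integral, almost surely on $\Omega_n$,
$$M_n(\sigma)-M_n(\varsigma)=\frac1N\sum_{i=1}^N\Big\{2y_ie_i+e_i^2-\int_{-\infty}^{-1}\phi_i^2(\sigma^2-\varsigma^2)\dd s\Big\}.$$
Here $\E[y_i^2]\le\mu$, while $e_i^2$ and the last integral are non-negative with means at most $\mu\pi_n((1,\infty))=o(\Delta)$. So the right-hand side is $o(\Delta^{1/2})$ in $L^1$.
\end{proof}

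\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Let $\eta_n=\Delta^{-1/2}(\rho_n^{-p/2}-1)$. Since $\hat\theta_n=\rho_n^{-p/2}\theta_n^\circ$,
\begin{equation}\label{eq:identity}
\Delta^{-1/2}(\hat\theta_n-\theta)=Z_n+\eta_n\theta_n^\circ.
\end{equation}
Now $\eta_n\to0$ in probability if and only if $\rho_n-1=o_\Pp(\Delta^{1/2})$. By Proposition \ref{prop:scale}(a), this is equivalent to (iii). By Proposition \ref{prop:scale}(b), it holds under \eqref{eq:threshold} when $\psi$ is integrable. Together with Theorem \ref{thm:inf}, this proves (iii)$\Rightarrow$(ii)$\Rightarrow$(i) and the last assertion.

Assume (i). We must exclude the possibility that the two terms in \eqref{eq:identity} are dependent in a way that leaves the limit law unchanged. Taking $t=1$ shows that $(\eta_n)$ is tight. Let $\Xi=(\theta(j),Q(j))_{j\ge1}$, and let $(\Xi,(z_j)_{j\ge1},\eta)$ be any subsequential limit in law of
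$$\big(\Xi,\ (Z_n(j)-Z_n(j-1))_{j\ge1},\ \eta_n\big).$$
Put $\vartheta_j=\theta(j)-\theta(j-1)$ and $q_j=Q(j)-Q(j-1)$. Given $\Xi$, the $z_j$ are independent with laws $N(0,q_j)$, by Theorem \ref{thm:inf}. By (i), the variable $z_1+\dots+z_j+\eta\theta(j)$ has conditional law $N(0,Q(j))$. In particular $y:=\E[\eta^2\mid\Xi]$ is a.s.\ finite. Comparing conditional second moments gives
$$2\E[\eta(z_1+\dots+z_j)\mid\Xi]=-y\,\theta(j)\qquad\text{for all }j,$$
and so $\E[\eta z_j\mid\Xi]=-y\vartheta_j/2$. Bessel's inequality for the conditionally orthonormal sequence $z_j/\sqrt{q_j}$ yields
$$\frac{y^2}4\sum_{j\ge1}\frac{\vartheta_j^2}{q_j}\le y.$$
The terms of the series form a strictly positive stationary sequence, so the series diverges a.s.\ by Poincar\'e recurrence. Hence $y=0$. Every subsequential limit of $\eta_n$ is therefore zero, which proves (iii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:regimes}}
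For a measurable functional $G$ of $(\sigma_s,W_s-W_0)_{s\in\R}$, let $G^{[u]}$ be the same functional of $(\sigma_{u+s},W_{u+s}-W_u)_{s\in\R}$. By (S), these shifts preserve joint laws. Approximating the stochastic integral by sums shows that $Y_t^{[u]}=Y_{t+u}$. For bounded $G$, the map $u\mapsto G^{[u]}$ is continuous in $L^2$. This is clear for continuous functions of finitely many coordinates, and it extends by density.

\begin{proof}
Let $\zeta_n=a(T)A(T)$. By Proposition \ref{prop:scale}(a) and the delta method,
$$r_n^{-1}(\rho_n^{-p/2}-1)=-(1-w)\tfrac p2\zeta_n+o_\Pp(1).$$
In view of \eqref{eq:identity}, it suffices to prove $(Z_n,\zeta_n)\xrightarrow{st}(Z,\zeta)$ with the stated independence.

The pair is tight. Fix $t_1,\dots,t_m\in[0,t]$ and real numbers $\lambda_1,\dots,\lambda_m$. Let $U_n=\sum_j\lambda_jZ_n(t_j)$, and let $v$ be the $\mathcal F$-conditional variance of $\sum_j\lambda_jZ(t_j)$. We have to show that
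\begin{equation}\label{eq:goal}
\E[Ge^{\mathrm iU_n}\chi(\zeta_n)]\to\E[Ge^{-v/2}]\,\E[\chi(\zeta)]
\end{equation}
for all $\mathcal F$-measurable $G$ and Lipschitz $\chi$ with $|G|,|\chi|\le1$. Replacing $G$ by a conditional expectation, we may assume that it is a functional of $\sigma$ and the increments of $W$.

We have $\E|\zeta_n^{[u]}-\zeta_n|\le2|u|a(T)/T\to0$. So, for uniformly bounded functionals $F_n$,
$$\E[F_n\chi(\zeta_n)]=\E[F_n^{[u]}\chi(\zeta_n^{[u]})]=\E[F_n^{[u]}\chi(\zeta_n)]+o(1),$$
uniformly for bounded $u$. Averaging with respect to probability measures $\nu_n$ on a fixed bounded interval gives
\begin{equation}\label{eq:average}
\limsup_n|\E[F_n\chi(\zeta_n)]|\le\limsup_n\Big\|\int F_n^{[u]}\,\nu_n(\mathrm du)\Big\|_2.
\end{equation}

First take $F_n=G(e^{\mathrm iU_n}-e^{-v/2})$, and let $\nu_n$ be uniform on the points $u_{l,n}=\Delta\lfloor lt/\Delta\rfloor$, $l=1,\dots,K$. At a grid point $u\ge0$ we have $Z_n^{[u]}(s)=Z_n(u+s)-Z_n(u)$. By Theorem \ref{thm:inf} on $[0,(K+1)t]$, the variables $F_n^{[u_{l,n}]}$ converge jointly in law to
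$$G^{[lt]}\Big(\exp\Big\{\mathrm i\sum_j\lambda_j\big(Z(lt+t_j)-Z(lt)\big)\Big\}-\exp\{-v^{[lt]}/2\}\Big),\qquad l=1,\dots,K.$$
Given $\mathcal F$, these limits are independent, centred and bounded by $2$. The right-hand side of \eqref{eq:average} is therefore at most $2/\sqrt K$. Since $K$ is arbitrary, we may replace $e^{\mathrm iU_n}$ by $e^{-v/2}$ in \eqref{eq:goal}.

Next take $F_n=\E[Ge^{-v/2}\mid\sigma]-\E[Ge^{-v/2}]$, and let $\nu_n$ be uniform on $[0,K]$. By the mean ergodic theorem, the right-hand side of \eqref{eq:average} tends to zero as $K\to\infty$. As $\zeta_n$ is a functional of $\sigma$ and converges in law to $\zeta$, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ci}}
\begin{proof}
Let $b_l=n_l\Delta\sim T^{l/3}$ and $r_n=\Delta^{1/2}+T^{-\beta}$. By passing to subsequences, we may assume that $\Delta^{1/2}/r_n\to w$ and that $\Delta^{1/2}b_2^\beta$ converges in $[0,\infty]$. We claim that
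\begin{equation}\label{eq:emp}
\text{the empirical law of }(\hat\kappa D_{2,j}/r_n)_{j\le K_2}\text{ converges weakly, in probability, to the law of }(1-w)\zeta.
\end{equation}
Put $\rho_{l,j}=(\hat\tau_{l,j}/\tau_n^Y)^2$ and $A_{l,j}=A(b_l)^{[(j-1)b_l]}$. The law of $(\rho_{l,j},A_{l,j})$ does not depend on $j$. Proposition \ref{prop:scale}(a), applied with $n_l$ in place of $N$, gives
\begin{equation}\label{eq:block}
\rho_{l,1}-1=A_{l,1}+o_\Pp(\Delta^{1/2}).
\end{equation}

Suppose first that $\Delta^{1/2}b_2^\beta\to\infty$. Then $w=1$, and both $\rho_{2,1}-1$ and $\rho_n-1$ are $o_\Pp(\Delta^{1/2})$. For each $\epsilon>0$, the expected proportion of indices $j$ with $|\rho_{2,j}-1|>\epsilon r_n$ thus tends to zero. Since $D_{2,j}=(\rho_{2,j}-\rho_n)/\rho_n$ and $0\le\hat\kappa\le1$, claim \eqref{eq:emp} follows.

Suppose next that $\Delta^{1/2}b_2^\beta$ is bounded, and let $\chi$ be bounded and Lipschitz. By (L$'$), for each $\epsilon>0$ there is $M$ such that, for large $n$, the covariance of $\chi(b_l^\beta A_{l,i})$ and $\chi(b_l^\beta A_{l,j})$ is at most $\epsilon$ whenever $|i-j|>M$. As $K_l\to\infty$, Chebyshev's inequality gives
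$$\frac1{K_l}\sum_{j=1}^{K_l}\chi(b_l^\beta A_{l,j})\xrightarrow{\Pp}\E[\chi(\zeta)].$$
By \eqref{eq:block}, replacing $A_{l,j}$ by $\rho_{l,j}-1$ changes this average by $o(1)$ in $L^1$. Moreover,
$$b_l^\beta(\rho_n-1)=O_\Pp((b_l/T)^\beta)+o_\Pp(\Delta^{1/2}b_l^\beta)=o_\Pp(1).$$
So the empirical law of $(b_l^\beta D_{l,j})_j$ converges in probability to the law of $\zeta$, for $l=1,2$. Hence $b_l^\beta d_l$ converges to the median of $|\zeta|$, which is unique and positive. It follows that
$$\hat\kappa=(b_1/b_2)^\beta(1+o_\Pp(1))=(b_2/T)^\beta(1+o_\Pp(1)).$$
Since $T^{-\beta}/r_n\to1-w$, we again obtain \eqref{eq:emp}.

By the weak law in Theorem \ref{thm:inf}, $\hat s_n/r_n\to wS$ in probability, where $S=\sqrt{Q(t)}/\theta(t)>0$. Let $G(s,\cdot)$ be the distribution function of $ws\mathcal N-(1-w)\frac p2\zeta$, with $\mathcal N$ standard normal and independent of $\zeta$. Then $G$ is continuous on $(0,\infty)\times\R$. From \eqref{eq:emp} and P\'olya's theorem, applied along almost surely convergent subsequences,
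$$\sup_x|\hat G_n(r_nx)-G(S,x)|\xrightarrow{\Pp}0.$$
By Theorem \ref{thm:regimes}, $r_n^{-1}\log(\hat\theta_n(t)/\theta(t))$ converges stably to a variable whose $\mathcal F$-conditional distribution function is $G(S,\cdot)$. The probability integral transform gives the uniform limit. The last display also shows that the quantiles of $\hat G_n$ are $O_\Pp(r_n)$, which bounds the length.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
Here $k=1$. Let $\ell=\lceil\sqrt T\rceil$ and $\mathbf g(s)=(g(i\Delta-s))_{i=0}^N$, and define
$$\Gamma=\int_\R\mathbf g(s)\mathbf g(s)^\top\dd s,\qquad\Gamma_-=\int_{-\infty}^{-\ell}\mathbf g(s)\mathbf g(s)^\top\dd s.$$
The matrix $\Gamma$ is positive definite, because distinct translates of a non-zero $L^2$ function are linearly independent. The next lemma bounds the influence of the remote past.

\begin{lemma}\label{lem:trace}
We have $\tr(\Gamma^{-1}\Gamma_-)=o(T)$.
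\end{lemma}

\begin{proof}
Let $\hat g$ be the Fourier transform of $g$, and let $E_\delta=\{\omega:|\omega\hat g(\omega)|^2<\delta\}$. We first show that its Lebesgue measure $|E_\delta|$ tends to zero as $\delta\downarrow0$.

By (K1), $g'$ has constant sign near zero, and $g(0+)=\infty$. Choose $x_0$ with $g'<0$ on $(0,x_0]$ and $g(x_0)>0$. Recall from the proof of Lemma \ref{lem:kernel} that $g'\in L^1(x_0,\infty)$ and $g(\infty)=0$. Integrating the improper Fourier integral by parts, we get for almost all $\omega$
$$|\omega\hat g(\omega)|\ge\omega\int_0^\infty g(x)\sin(\omega x)\dd x=-\int_0^\infty g'(x)(1-\cos\omega x)\dd x\ge-\int_{x_0}^\infty g'(x)(1-\cos\omega x)\dd x.$$
The last expression tends to $g(x_0)$ as $|\omega|\to\infty$, by the Riemann--Lebesgue lemma. Thus $|E_\delta|<\infty$ for small $\delta$. As $g$ is supported on a half-line, $\hat g$ is the boundary function of a non-zero element of the Hardy space $H^2$, and so $\hat g\ne0$ almost everywhere. Hence $|E_\delta|\to0$.

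For $x\in\R^N$, define $y(x)\in\R^{N+1}$ by $\sum_{i=0}^Ny_iX_{i\Delta}=\sum_{j=1}^Nx_j\Delta_j^nX$. The map $y$ is linear and injective. Put $\hat x(\omega)=\sum_jx_je^{\mathrm ij\omega\Delta}$, and define a positive semidefinite matrix $P$ by
$$x^\top Px=\frac\Delta{2\pi}\int_{E_\delta\cap[-\pi/\Delta,\pi/\Delta]}|\hat x(\omega)|^2\dd\omega,\qquad\text{so that}\quad\tr P\le\frac{T|E_\delta|}{2\pi}.$$
By Plancherel's theorem and the bound $|\sin(u/2)|\ge|u|/\pi$ for $|u|\le\pi$,
$$y(x)^\top\Gamma y(x)=\frac1{2\pi}\int_\R4\sin^2(\omega\Delta/2)|\hat x(\omega)\hat g(\omega)|^2\dd\omega\ge\frac{4\delta\Delta}{\pi^2}\big(|x|^2-x^\top Px\big).$$
Let $\mathcal V$ be spanned by the eigenvectors of $P$ with eigenvalue at most $1/2$. Its codimension in $\R^N$ is at most $T|E_\delta|/\pi$, and $y(x)^\top\Gamma y(x)\ge2\delta\Delta|x|^2/\pi^2$ on $\mathcal V$. On the other hand, by \eqref{eq:tail}, the quadratic form $x\mapsto y(x)^\top\Gamma_-y(x)$ has trace at most $N\Delta^2\int_\ell^\infty(g')^2$.

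Now $\tr(\Gamma^{-1}\Gamma_-)=\sum_ie_i^\top\Gamma_-e_i$ for every $\Gamma$-orthonormal basis $(e_i)$ of $\R^{N+1}$. Take a Euclidean orthonormal basis of $\mathcal V$ that diagonalises $x\mapsto y(x)^\top\Gamma y(x)$, apply $y$, normalise, and complete the result to such a basis. Each added vector contributes at most $1$, since $\Gamma_-\le\Gamma$. Therefore
$$\tr(\Gamma^{-1}\Gamma_-)\le1+\frac{T|E_\delta|}\pi+\frac{\pi^2T}{2\delta}\int_\ell^\infty(g')^2.$$
Divide by $T$, let $n\to\infty$, and then let $\delta\downarrow0$.
\end{proof}

We shall use the local asymptotic minimax theorem of H\'ajek and Le Cam \cite[Theorem 8.11]{vdV} in the following form. Let $(f_\lambda)$ be differentiable in quadratic mean at $0$, with Fisher information $I>0$, and let $\Psi$ be differentiable at $0$ with $\Psi'(0)\ne0$. Then any estimators $\tilde\Psi_m$ based on $m$ i.i.d.\ observations satisfy
\begin{equation}\label{eq:lam}
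\lim_{M\to\infty}\liminf_{m\to\infty}\sup_{|\lambda|\le M/\sqrt m}\Pp_\lambda\big(\sqrt m\,|\tilde\Psi_m-\Psi(\lambda)|>x\big)\ge2\Phi\big(-x\sqrt I/|\Psi'(0)|\big).
\end{equation}
This includes randomised estimators, since one can attach an independent uniform variable to each observation.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $J=\mathbb Z\cap[-\ell-1,T+1]$, so that $|J|\sim T$. Let $P_{n,\lambda}$ be the $\Pp_\lambda$-law of the enlarged data
$$\big(U,\ (\xi_j)_{j\in J},\ Y_0,Y_\Delta,\dots,Y_T\big).$$
These data determine $\sigma$ on $[0,T]$.

We first remove the dependence of the remote past on $\lambda$. Let $F_\lambda$ be the distribution function of $f_\lambda$. For $j<-\ell-1$, replace $\xi_j$ in \eqref{eq:family} by $F_0^{-1}(F_\lambda(\xi_j))$. This variable has density $f$ and differs from $\xi_j$ by at most $\epsilon:=|\lambda|/\inf f$. Call the resulting volatility $\tilde\sigma$ and the resulting law of the data $\tilde P_{n,\lambda}$. Under $\tilde P_{n,\lambda}$, the conditional law of the data given $(\xi_j)_{j\in J}$ does not depend on $\lambda$. Moreover $\tilde P_{n,0}=P_{n,0}$ and $|\tilde\sigma_s^2-\sigma_s^2|\le\epsilon1_{\{s<-\ell\}}$.

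Given $U$ and all the $\xi_j$, the original and modified observation vectors are centred Gaussian. Their covariance matrices $\Sigma$ and $\tilde\Sigma$ satisfy
$$\Gamma_-\le\Gamma\le\Sigma,\qquad-\epsilon\Gamma_-\le\tilde\Sigma-\Sigma\le\epsilon\Gamma_-.$$
Let $x_i$ be the eigenvalues of $\Sigma^{-1/2}(\tilde\Sigma-\Sigma)\Sigma^{-1/2}$. Testing these inequalities on the corresponding eigenvectors gives $|x_i|\le\epsilon$ and
$$\sum_i|x_i|\le\epsilon\tr(\Sigma^{-1}\Gamma_-)\le\epsilon\tr(\Gamma^{-1}\Gamma_-).$$
For $\epsilon\le1/2$, the Kullback--Leibler divergence of $N(0,\tilde\Sigma)$ from $N(0,\Sigma)$ is thus
$$\frac12\sum_i\big(x_i-\log(1+x_i)\big)\le\frac12\sum_ix_i^2\le\frac{\epsilon^2}2\tr(\Gamma^{-1}\Gamma_-).$$
Apply Pinsker's inequality, integrate out the conditioning and use Lemma \ref{lem:trace}. For every $M$, we obtain
\begin{equation}\label{eq:tv}
\sup_{|\lambda|\le M/\sqrt T}\|P_{n,\lambda}-\tilde P_{n,\lambda}\|_{TV}\to0.
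\end{equation}

(a) The family $(f_\lambda)$ is differentiable in quadratic mean at $0$, with score $y-\mu_0$ and information $v_0^2$. Put
$$\Psi(\lambda)=(\mu_\lambda/\mu_0)^{-p/2},\qquad\tilde\Psi_n=\frac{\mu_0^{p/2}\,\tilde\theta_n(t)}{m_p\int_0^t\sigma_s^p\dd s}.$$
Then $\tilde\theta_n(t)/\theta(t)=\tilde\Psi_n/\Psi(\lambda)$ and $|\Psi'(0)|/v_0=s_0$. Under $\tilde P_{n,\lambda}$, the statistic $\tilde\Psi_n$ is a randomised estimator based on $|J|$ i.i.d.\ observations from $f_\lambda$. We have $|J|/T\to1$, and $\Psi(\lambda)\to1$ uniformly for $|\lambda|\le M/\sqrt T$. Applying \eqref{eq:lam} at a level $x'>x$, using \eqref{eq:tv} and letting $x'\downarrow x$ proves (a).

(b) If $N\Delta^2\to0$, then $\Delta^{1/2}=o(T^{-1/2})$. By Theorem \ref{thm:inf} and Proposition \ref{prop:scale}(a), under $\Pp_0$,
\begin{equation}\label{eq:lin}
\log\hat\theta_n(t)-\log\Big(m_p\int_0^t\sigma_s^p\dd s\Big)+\frac p2\log\Big(\frac1T\int_0^T\sigma_s^2\dd s\Big)=o_\Pp(T^{-1/2}).
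\end{equation}
The left-hand side is a function of the enlarged data that does not involve $\lambda$. Let $\lambda_n=O(T^{-1/2})$. Differentiability in quadratic mean makes $\tilde P_{n,\lambda_n}$ contiguous to $P_{n,0}$, and by \eqref{eq:tv} the same is true of $P_{n,\lambda_n}$. Hence \eqref{eq:lin} also holds under $\Pp_{\lambda_n}$.

Since $\int_0^T\sigma_s^2\dd s=\sum_{1\le j\le T}\xi_j+O(1)$, Lindeberg's theorem and the delta method give
$$\sqrt T\big(\hat\theta_n(t)/\theta(t)-1\big)\xrightarrow{d}N(0,s_0^2)\qquad\text{under }\Pp_{\lambda_n}.$$
As this holds for every such sequence, the supremum in (a) converges to $2\Phi(-x/s_0)$ for each $M$.

(c) Suppose that $T\Delta=N\Delta^2\le c$ along a subsequence. Then $\sqrt T\le\sqrt c\,\Delta^{-1/2}$ there, and (a) together with the hypothesis gives
$$\Pp_0\big(\sqrt c\,|Z(t)|/\theta(t)\ge1\big)\ge2\Phi(-1/s_0)\qquad\text{for all }t>0.$$
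But $1\le\sigma^2\le2$ implies $Q(t)/\theta(t)^2\le C/t$, so the left-hand side tends to zero as $t\to\infty$. This contradiction proves (c).
\end{proof}

\end{document}
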